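# Convex-Order Optimality of the Idealized Adaptive Multilevel Splitting Estimator under a Fixed Resampling Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Multilevel Splitting estimates a small probability $p$ with $n$ interacting replicas, $k$ of which are resampled at each iteration. The law of the estimator is known in an idealized setting. We prove that this law is the best possible, for every $n$ and $k$. Let the replicas be paths of a Markov process, and let $p$ be the probability that an arbitrary reaction coordinate exceeds a threshold before absorption. Suppose that exactly $k$ replicas are resampled at each iteration, tied replicas being removed one at a time. Under a right-continuity assumption, the estimator dominates the idealized one in the convex order. Hence no reaction coordinate improves on the idealized algorithm for any convex loss, or for the mean number of killed replicas. For equal-weight schemes whose resampling rule depends on the run, we prove moment bounds, and we show that the convex comparison can fail.

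**Subject Classifications:** 65C05; 65C35; 60E15

## 1 Introduction

Transitions between metastable states are a standard source of rare events. A typical model is the overdamped Langevin dynamics
$$dY_t=-\nabla V(Y_t)\,dt+\sqrt{2\beta^{-1}}\,dW_t$$
at low temperature. One chooses a real function $\xi$, the reaction coordinate, and asks for the probability $p$ that $\xi(Y_t)$ exceeds a threshold $a$ before $Y$ returns to a metastable set $A$.

Splitting methods [14] discard the trajectories that make little progress and duplicate the others. In Adaptive Multilevel Splitting (AMS) [10], the $k$ least advanced of $n$ replicas are killed at each iteration. They are restarted from points where the survivors crossed the current level.

The algorithm is well understood in the *idealized setting*, where each new replica is an exact conditional sample. For a continuous process, this amounts to taking the committor function as the reaction coordinate. The estimator is then unbiased [6], and for $k=1$ the number of iterations is Poisson [13]. For fixed $k$, Bréhier, Goudenège and Tudela [5] proved a Central Limit Theorem with variance $-p^2\log p$, and Bréhier [3] proved a large deviations principle.

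In practice the committor is unknown. The estimator remains unbiased [4], but its law depends on $\xi$ and is not explicit. It is suggested in [6] that the idealized analysis describes the best performance that AMS can reach. The closest rigorous result is due to Cérou, Delyon, Guyader and Rousset [9, Corollary 2.10]: for a class of diffusions and $k=1$, the *asymptotic variance* is at least $-p^2\log p$ for every admissible $\xi$. See [11] for a related formula in a static setting. These results concern the limit $n\to\infty$. Moreover, a variance says little about a typical run, since the estimator can be very skewed [4].

Our main result is Theorem 1. For every $n$, every $k$, every reaction coordinate satisfying Assumption 1, and every continuous convex function $\varphi$,
$$\mathbb E\,\varphi(\hat p^{\,n,k})\ \ge\ \mathbb E\,\varphi(\hat p^{\,n,k}_{\rm id}),$$
where $\hat p^{\,n,k}_{\rm id}$ is the estimator studied in [5]. Here exactly $k$ replicas are resampled at each iteration, ties are resolved one replica at a time, and the event of interest is the crossing of the last level. The Gaussian law of [5] and the rate function of [3] thus become optimality bounds for the real algorithm. The theorem also shows that $n$ must be at least of order $|\log p|$ for a typical run to find the right order of magnitude.

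The proof extends the functional equation technique of [5, 6] from one variable, the initial level, to the committor values of all the replicas. We show that the resulting equation preserves a strong form of convexity. Bounding martingales by separately convex functions is a classical method [2, 7]; the new point is the construction of such a function for AMS.

Theorem 1 needs a resampling schedule fixed in advance. It does not cover the rule of [4], which resamples all tied replicas at once. For such rules we prove the comparison of all integer moments, and a nearly sharp bound on fractional moments (Theorem 2). Static algorithms, in which only the new replicas undergo Metropolis moves, are not considered.

Section 2 describes the algorithm and states Theorem 1, which is proved in Section 3. Section 4 treats other resampling rules.

## 2 Adaptive Multilevel Splitting Algorithms

### 2.1 Setting

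As in [9], we index the dynamics by the level. Let $E$ be a Polish space and $\partial$ an isolated cemetery point. Let $(X_z)_{0\le z\le a}$ be a Markov process, possibly inhomogeneous, with right-continuous paths in $E\cup\{\partial\}$ and absorbed at $\partial$. We write $\mathbb P_{z,x}$ for its law when started from $x$ at level $z$, and we take this law to be measurable in $(z,x)$. The target probability and the committor are
$$p=\mathbb P(X_a\ne\partial)\in(0,1),\qquad h(z,x)=\mathbb P_{z,x}(X_a\neq\partial).$$
Thus $h(z,\partial)=0$, and $h(a,x)=1$ for $x\in E$.

**Assumption 1.** For every $(z,x)$, the map $s\mapsto h(s,X_s)$ is $\mathbb P_{z,x}$-almost surely right-continuous on $[z,a]$.

By the Markov property, $h(s,X_s)$ is then a right-continuous martingale.

In the situation of the introduction, let $T_z=\inf\{t:\xi(Y_t)>z\}$, and let $\tau_A$ be the entrance time in $A$. Set $X_z=Y_{T_z}$ if $T_z<\tau_A$, and $X_z=\partial$ otherwise. Then $h(z,x)=\mathbb P_x(T_a<\tau_A)$. Assumption 1 holds for every discrete-time chain $Y$ and every measurable $\xi$, because $X$ is constant on a right neighborhood of each level. It also holds for the diffusions of [9], where the committor is continuous.

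We call the setting **idealized** if $X_0\ne\partial$ and there is a continuous function $H$ such that $h(z,x)=H(z)$ for every $x\in E$ that the process can occupy at level $z$. The setting of [5] is the case where $E$ is a single point. The other main example is a continuous process whose committor is constant on the level sets of $\xi$.

### 2.2 Algorithm

It is convenient to remove replicas one at a time. A **schedule** consists of:

- deterministic integers $m_j\in\{2,\dots,n\}$, $j\ge0$, with $m_{j+1}\ge m_j-1$;
- for each $j$, an exchangeable random vector $\nu^j$ of $m_j-1$ nonnegative integers with sum $m_{j+1}$.

The vectors $\nu^j$ are independent of each other and of the dynamics. For a list $y$ of length $m_j-1$, let $R_jy$ be the list in which $y_i$ is repeated $\nu^j_i$ times. Set
$$\pi_j=\prod_{i<j}\Big(1-\frac1{m_i}\Big),\qquad \pi_\infty=0.$$

**Algorithm 1.**

*Initialization.* Set $Z=0$ and $j=0$. Draw $m_0$ independent positions with the law of $X_0$.

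*Iterations.*

- Run $m_j$ independent copies of $X$ from level $Z$ and from the current positions.
- If none is at $\partial$ at level $a$, set $N=j$ and stop.
- Otherwise, let $Z$ be the first level at which one of them is at $\partial$, and remove one such replica.
- Apply $R_j$ to the positions at level $Z$ of the other $m_j-1$ replicas, and increment $j$.

*End.* Return $\hat p=\pi_N$, with $N=\infty$ if the algorithm never stops.

The algorithm AMS$(n,k)$, for $1\le k\le n-1$, corresponds to $m_j=n-(j\bmod k)$. When $k$ does not divide $j+1$, nothing is copied: $\nu^j=(1,\dots,1)$. Otherwise the $n-k$ survivors are kept, and $k$ further parents are drawn from them independently and uniformly. If $N=Jk+l$ with $0\le l<k$, then
$$\hat p=\Big(1-\frac kn\Big)^{J}\,\frac{n-l}{n},$$
which is the usual estimator $\hat p^{\,n,k}$.

In the absence of ties, this is the usual algorithm written level by level (see [9, Section 3] for $k=1$). Indeed, the part of a surviving trajectory above the current level has not yet been used, and may be drawn again by the strong Markov property. If several replicas die at the same level, Algorithm 1 removes them one by one, and those still waiting may be copied like any other.

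### 2.3 The Comparison Theorem

Let $N_{\rm id}$ be the value at time $-\log p$ of the birth process which starts from $0$ and jumps from $j$ to $j+1$ at rate $m_j$. Put $\theta=1-1/n$, let $P$ be a Poisson variable with mean $-n\log p$, and define
$$\hat p_{\rm id}=\pi_{N_{\rm id}},\qquad \hat p^{\,*}_n=\theta^{P}.$$
For AMS$(n,1)$ these two variables have the same law.

**Theorem 1.** *Under Assumption 1, for every schedule, $\mathbb E\hat p=p$, and for every continuous convex function $\varphi:[0,1]\to\mathbb R$,*
$$\mathbb E\,\varphi(\hat p)\ \ge\ \mathbb E\,\varphi(\hat p_{\rm id})\ \ge\ \mathbb E\,\varphi(\hat p^{\,*}_n).\tag{1}$$
*In the idealized setting, $N$ has the law of $N_{\rm id}$, so the first inequality is an equality.*

The first inequality compares reaction coordinates for a given schedule. The second compares schedules. For a given $n$, it shows that $k=1$ is best in the idealized setting, a distinction that the Central Limit Theorem cannot make.

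Set $\kappa(s)=n(1-\theta^s)$, so that $\mathbb E(\hat p^{\,*}_n)^s=p^{\kappa(s)}$.

**Corollary 1.** *The following hold under Assumption 1, for every schedule.*

*(a) For every nondecreasing convex function $g$ on $\mathbb N$, we have $\mathbb E\,g(N)\ge\mathbb E\,g(N_{\rm id})$.*

*(b) We have $\mathbb E\,\hat p^{\,s}\ge p^{\kappa(s)}$ for $s\ge1$, and $\mathbb E\,\hat p^{\,s}\le p^{\kappa(s)}$ for $0<s<1$. If $\bar p_M$ is the average of $M$ runs and $\delta>0$, then*
$$\mathbb P(\bar p_M\ge\delta p)\le\sqrt{M/\delta}\;\,p^{1/(8n)}.\tag{2}$$

*In (c) and (d), $p$ is fixed and $n\to\infty$. The process and the schedule may depend on $n$.*

*(c) Let $\mathcal G\sim\mathcal N(0,-p^2\log p)$. For every convex $g:\mathbb R\to[0,\infty)$,*
$$\liminf_{n\to\infty}\mathbb E\,g\big(\sqrt n(\hat p-p)\big)\ge\mathbb E\,g(\mathcal G).$$

*(d) Let $I(y)=\log(y)\log\big(\frac{\log p}{\log y}\big)+\log\frac yp$. For $p<y<1$,*
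$$\liminf_{n\to\infty}\frac1n\log\mathbb P(\hat p>y)\ge-I(y),$$
*and the same bound holds for $\mathbb P(\hat p<y)$ when $0<y<p$.*

By (a), the idealized algorithm kills the fewest replicas on average, besides having the smallest error. By (2), if $n\log(2M)=o(|\log p|)$ as $p\to0$, then $\bar p_M/p\to0$ in probability. No choice of reaction coordinate prevents this underestimation.

## 3 Proof of the Comparison Theorem

We first reduce (1) to finding suitable functions of the committor values. We then define these functions by a functional equation and prove their convexity by differentiating it. Finally, we identify their values on the diagonal.

We write $\mathbf 1=(1,\dots,1)$. A function is *separately convex* if it is convex in each variable when the others are fixed.

### 3.1 Reduction to the committor values

**Lemma 1 (Verification).** *Let $\varphi$ be continuous, with $\varphi(0)=0$. Let $U_j:[0,1]^{m_j}\to\mathbb R$ be continuous, symmetric and separately convex, and suppose that*
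$$U_j(\mathbf 1)=\varphi(\pi_j),\qquad U_j(0,y)=\mathbb E\,U_{j+1}(R_jy),\qquad \sup|U_j|\xrightarrow[j\to\infty]{}0.\tag{3}$$
*Then $\mathbb E\,\varphi(\hat p)\ge U_0(p\mathbf 1)$.*

*Proof.* If iteration $j$ takes place, let $x^j$ be the vector of committor values at its start, and put $\Phi_j=U_j(x^j)$. If the algorithm stopped earlier, put $\Phi_j=\varphi(\hat p)$.

Condition on the history at the start of iteration $j$. The processes $h(s,X^i_s)$, $1\le i\le m_j$, are independent martingales. Jensen's inequality, applied to one coordinate after another, shows that
$$s\mapsto U_j\big(h(s,X^1_s),\dots,h(s,X^{m_j}_s)\big)$$
is a submartingale. It is bounded and right-continuous. Stop it at the first level where a replica is at $\partial$, or at $a$ if there is no such level.

If no replica is killed, the stopped value is $U_j(\mathbf 1)=\varphi(\pi_j)=\Phi_{j+1}$. Otherwise it is $U_j(0,y)$, where $y$ lists the committor values of the replicas that are not removed. By (3), this is the conditional expectation of $\Phi_{j+1}$. Optional stopping therefore gives $\mathbb E\Phi_{j+1}\ge\mathbb E\Phi_j$.

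The coordinates of $x^0$ are independent with mean $p$, so $\mathbb E\Phi_0\ge U_0(p\mathbf 1)$. Finally, the $\Phi_j$ are uniformly bounded and converge to $\varphi(\hat p)$. On $\{N=\infty\}$, this follows from the last condition in (3). $\square$

The linear functions $U_j(x)=\pm\frac{\pi_j}{m_j}\sum_ix_i$ satisfy (3) with $\varphi(y)=\pm y$. Indeed, $\pi_j/m_j=\pi_{j+1}/(m_j-1)$, and $\mathbb E\nu^j_i=m_{j+1}/(m_j-1)$ by exchangeability. Hence $\mathbb E\hat p=p$.

Next consider the idealized setting. The martingale property gives $\mathbb P_{z,x}(X_s\ne\partial)=H(z)/H(s)$, with $H(0)=p$ and $H(a)=1$. In the time scale $\log(H(s)/p)$, each replica is therefore killed at rate one, whatever its position. Thus $N$ has the law of $N_{\rm id}$, and in particular $\mathbb E\hat p_{\rm id}=p$.

A continuous convex function on $[0,1]$ is a uniform limit of piecewise affine convex functions. Each of these is an affine function plus a nonnegative combination of functions $(y-c)_+$ with $0<c<1$. For the first inequality in (1), it thus remains to prove the following.

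**Proposition 1.** *Let $\varphi(y)=(y-c)_+$ with $0<c<1$. There exist functions $U_j$ as in Lemma 1 such that $U_0(p\mathbf 1)=\mathbb E\,\varphi(\hat p_{\rm id})$.*

### 3.2 Proof of Proposition 1

We take for $U_j$ the expected loss of an auxiliary algorithm, which always advances the replicas with the lowest committor value. In this algorithm a replica with value $x$ dies at the committor value $x/V$, where $V$ is uniform on $(0,1)$, and it succeeds if $x/V\ge1$.

Separate convexity alone is too weak for our induction. Let $\mathcal C_m$ be the set of symmetric continuous functions $U$ on $[0,1]^m$ with the following properties:

- $U$ is $C^1$ on the open cube, and $\partial_1U$ extends continuously to the closed cube;
- $\partial_1U$ is nondecreasing in **each** of the $m$ variables.

Such functions are called directionally convex [15]. They are separately convex.

For a vector $x$, let $\check x$ be obtained by sorting $x$ increasingly and deleting its first entry. Let $x\vee z$ be the vector with entries $\max(x_i,z)$.

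**Lemma 2 (Functional Equation).** *Let $m\ge2$, $K\in\mathcal C_{m-1}$ and $b\in\mathbb R$. Put $d=b-K(\mathbf 1)$, and suppose that $\partial_1K\le d$. Let $V_1,\dots,V_m$ be independent and uniform on $(0,1)$, and define*
$$U(x)=\mathbb E\big[b\,1_{\{Z\ge1\}}+K(\check x\vee Z)\,1_{\{Z<1\}}\big],\qquad Z=\min_{1\le i\le m}\frac{x_i}{V_i}.\tag{4}$$
*Then $U\in\mathcal C_m$, and*
$$U(\mathbf 1)=b,\qquad U(0,y)=K(y),\qquad \partial_1U\le d.$$

*Proof.* Symmetry and the two boundary values are clear. Since $\mathbb P(Z=1)=0$ for every $x$, dominated convergence shows that $U$ is continuous.

Write the argument of $U$ as $(x,y)$, with $x\in(0,1)$ and $y=(y_2,\dots,y_m)\in(0,1)^{m-1}$. Put $Z'=\min_{i\ge2}y_i/V_i$. We claim that
$$\partial_1U(x,y)=\mathbb E\big[d\,1_{\{Z'\ge1\}}+\partial_1K(x\vee Z',\check y\vee Z')\,1_{\{Z'<1\}}\big].\tag{5}$$

Introduce
$$G(z)=\mathbb P(Z'>z)=\prod_{i\ge2}\min(1,y_i/z),\qquad f=-G',\qquad L(z)=K(y\vee z).$$
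Let $r(z)$ be the number of entries of $y$ below $z$. Away from the points $y_i$, we have $f(z)=r(z)G(z)/z$. When $r(z)\ge1$, the vectors $y\vee z$ and $(z,\check y\vee z)$ agree up to order. By the symmetry of $K$, it follows that $L'(z)=r(z)\,\partial_1K(z,\check y\vee z)$. Hence, away from the $y_i$,
$$f(z)L(z)=f(z)K(z,\check y\vee z),\qquad \frac{G(z)}{z}L'(z)=f(z)\,\partial_1K(z,\check y\vee z).\tag{6}$$

We now split (4) according to the value $z$ of $Z$.

- For $z<x$, the density of $Z$ is $f(z)$, and the argument of $K$ is $(x,\check y\vee z)$ up to order.
- For $z>x$, we have $\mathbb P(Z>z)=xG(z)/z$, and the argument of $K$ is $y\vee z$ up to order.

Therefore
$$U(x,y)=b\,xG(1)+\int_0^xK(x,\check y\vee z)f(z)\,dz-x\int_x^1L(z)\Big(\frac{G(z)}z\Big)'dz.$$
Integrate the last term by parts, and use (6) together with $L(1)=K(\mathbf 1)$:
$$U(x,y)=d\,xG(1)+G(x)L(x)+\int_0^xK(x,\check y\vee z)f(z)\,dz+x\int_x^1\partial_1K(z,\check y\vee z)f(z)\,dz.$$

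Differentiate at a point $x$ distinct from the $y_i$. The product $GL$ and the endpoints of the two integrals contribute
$$-f(x)L(x)+G(x)L'(x)+K(x,\check y\vee x)f(x)-x\,\partial_1K(x,\check y\vee x)f(x),$$
which vanishes by (6). What remains is
$$d\,G(1)+\int_0^1\partial_1K(x\vee z,\check y\vee z)f(z)\,dz,$$
and this is (5).

The right-hand side of (5) is continuous on the closed cube, again by dominated convergence. So (5) also holds at $x=y_i$. By symmetry, $U$ has the regularity required in $\mathcal C_m$.

It remains to read off monotonicity from (5). For fixed $V_2,\dots,V_m$, both $Z'$ and $\check y$ are nondecreasing in $y$. The function $\partial_1K$ is nondecreasing in all its arguments, and it is at most $d$, the value taken when $Z'\ge1$. Thus the integrand in (5) is nondecreasing in $(x,y)$ and at most $d$. $\square$

**Remark 1.** Formula (5) has the same form as (4), except that the first replica can no longer be killed. It plays the role of the retained particle in conditional Sequential Monte Carlo [1].

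**Lemma 3 (Resampling).** *Let $U\in\mathcal C_{m_{j+1}}$ with $\partial_1U\le d$, and let $K(y)=\mathbb E\,U(R_jy)$. Then $K\in\mathcal C_{m_j-1}$, and*
$$K(\mathbf 1)=U(\mathbf 1),\qquad \partial_1K\le\frac{m_{j+1}}{m_j-1}\,d.$$

*Proof.* The function $K$ is symmetric because $U$ is symmetric and $\nu^j$ is exchangeable. It is a finite average of compositions of $U$ with linear maps, and
$$\partial_1K(y)=\mathbb E\sum_{i\le\nu^j_1}\partial_iU(R_jy),$$
where the copies of $y_1$ are listed first. Each term is nondecreasing in $y$ and at most $d$. The mean number of terms is $m_{j+1}/(m_j-1)$. $\square$

We can now prove Proposition 1. Put $d_j=\varphi(\pi_j)-\varphi(\pi_{j+1})$. The consecutive intervals $[\pi_{j+2},\pi_{j+1}]$ and $[\pi_{j+1},\pi_j]$ have lengths $\pi_{j+1}/m_{j+1}$ and $\pi_{j+1}/(m_j-1)$. Comparing the slopes of the convex function $\varphi$ on them gives
$$\frac{m_{j+1}}{m_j-1}\,d_{j+1}\le d_j.\tag{7}$$

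We construct, by backward induction on $j$, functions $U_j\in\mathcal C_{m_j}$ with $U_j(\mathbf 1)=\varphi(\pi_j)$ and $\partial_1U_j\le d_j$. Since $\pi_j\le\theta^j$, we have $\pi_j\le c$ for all large $j$. For these indices we take $U_j=0$.

Given $U_{j+1}$, let $K_j(y)=\mathbb E\,U_{j+1}(R_jy)$. By Lemma 3 and (7),
$$K_j\in\mathcal C_{m_j-1},\qquad \partial_1K_j\le d_j=\varphi(\pi_j)-K_j(\mathbf 1).$$
We may therefore apply Lemma 2 with $K=K_j$ and $b=\varphi(\pi_j)$, which defines $U_j$. The conditions (3) hold by construction.

Finally, take $x=q\mathbf 1$ in (4), with $0<q\le1$. Then $\log(Z/q)$ is exponential with parameter $m_j$, and $K_j(\check x\vee Z)=U_{j+1}(Z\mathbf 1)$. Thus
$$U_j(q\mathbf 1)=q^{m_j}\varphi(\pi_j)+\int_0^{-\log q}m_je^{-m_jt}\,U_{j+1}(qe^t\mathbf 1)\,dt.$$
This is the first-jump equation for the expectation of $\varphi(\pi_{\cdot})$ when the birth process is started from $j$ and run for a time $-\log q$. That expectation and $U_j(q\mathbf 1)$ both vanish when $\pi_j\le c$, so they agree for all $j$. Taking $j=0$ and $q=p$ proves the proposition. $\square$

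### 3.3 End of the proof, and proof of the corollary

We prove the second inequality in (1). Let $(P_t)$ be a Poisson process with rate $n$, and let $v(t,y)=\mathbb E\,\varphi(y\theta^{P_t})$. This function is convex in $y$, and
$$\partial_tv(t,y)=n\big(v(t,\theta y)-v(t,y)\big).$$
For $m\le n$, convexity gives
$$m\big(v(t,(1-\tfrac1m)y)-v(t,y)\big)\ \ge\ n\big(v(t,\theta y)-v(t,y)\big).$$
Let $N_t$ be the birth process with rates $m_j$, and let $T=-\log p$. By Dynkin's formula, $t\mapsto\mathbb E\,v(T-t,\pi_{N_t})$ is nondecreasing. Its values at $0$ and $T$ are $\mathbb E\varphi(\hat p^{\,*}_n)$ and $\mathbb E\varphi(\hat p_{\rm id})$. This completes the proof of Theorem 1. $\square$

*Proof of Corollary 1.*

(a) We may assume that $g$ is not constant, and we set $g(\infty)=\infty$. The gaps $\pi_j-\pi_{j+1}=\pi_j/m_j$ are nonincreasing, because $m_{j+1}\ge m_j-1$. Hence the piecewise affine function on $(0,1]$ with value $g(j)$ at $\pi_j$ is convex and nonincreasing. Replace it on $[0,\pi_J]$ by the affine continuation of the preceding piece. Apply (1) and let $J\to\infty$, using monotone convergence.

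(b) Apply (1) to $\pm y^s$. Since $\sqrt{1-u}\le1-u/2-u^2/8$, we have $\kappa(1/2)\ge\frac12+\frac1{8n}$. Subadditivity of the square root gives $\mathbb E\sqrt{\bar p_M}\le\sqrt M\,p^{\kappa(1/2)}$, and Markov's inequality gives (2).

(c) The main theorem of [5], with $k=1$, states that $\sqrt n(\hat p^{\,*}_n-p)$ converges in law to $\mathcal G$. Combine (1) with Fatou's lemma.

(d) For $p<y<y'<1$, inequality (1) gives
$$\mathbb P(\hat p>y)\ge\mathbb E(\hat p-y)_+\ge(y'-y)\,\mathbb P(\hat p^{\,*}_n>y').$$
By [3, Theorem 3.1], $\hat p^{\,*}_n$ satisfies a large deviations principle with speed $n$ and rate function $I$, which is continuous on $(0,1)$. Apply its lower bound and let $y'\downarrow y$. For $y<p$, argue in the same way with $(y-\hat p)_+$. $\square$

## 4 Other resampling rules

We now let the algorithm choose when and how to resample in view of the whole run. We describe it through the committor values only.

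An **equal-weight scheme** is a sequence of weights $c_j\ge0$ and vectors $x^j\in[0,1]^n$, adapted to a filtration $(\mathcal F_j)$, with $c_0=1/n$ and $x^0=p\mathbf 1$. Dead or absent replicas have value $0$. Let $\gamma_j=c_j\sum_i\delta_{x^j_i}$. Each step is of one of two kinds, and the choice is $\mathcal F_j$-measurable.

- *Exploration:* $c_{j+1}=c_j$, and $\mathbb E[U(x^{j+1})\mid\mathcal F_j]\ge U(x^j)$ for every continuous separately convex $U$.
- *Resampling:* $\mathbb E[\gamma_{j+1}(f)\mid\mathcal F_j]=\gamma_j(f)$ for every bounded measurable $f$ with $f(0)=0$.

The scheme ends at an almost surely finite stopping time, with all values in $\{0,1\}$, and returns $\hat p=\gamma(\{1\})$. We call a resampling step *independent* if $c_{j+1}$ is $\mathcal F_j$-measurable and the coordinates of $x^{j+1}$ are conditionally independent given $\mathcal F_j$.

As in Lemma 1, running independent replicas up to a stopping level is an exploration step. Keeping the survivors and refilling all empty places with uniformly drawn parents is an independent resampling step. So the definition covers fixed-effort splitting and the tie rule of [4], written level by level, whenever they terminate. It also allows a final free run towards a target set beyond the last level.

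**Theorem 2.** *(i) For every equal-weight scheme and every $0<s<1$,*
$$\mathbb E\,\hat p^{\,s}\le p^{\,s+s(1-s)/(2n+1)}.$$

*(ii) If the weights are uniformly bounded and all resampling steps are independent, then for every integer $r\ge1$,*
$$\mathbb E\,\hat p^{\,r}\ge p^{\kappa(r)}=\mathbb E(\hat p^{\,*}_n)^r.$$

The bound (ii) is attained by the idealized algorithm with $k=1$. The exponent in (i) is optimal up to $O(n^{-2})$, since $\kappa(s)=s+\frac{s(1-s)}{2n}+O(n^{-2})$. By (i), inequality (2) holds for every equal-weight scheme, with $8n+4$ in place of $8n$.

*Proof of (i).* Let $\varepsilon=s(1-s)/(2n+1)$ and $\alpha=s-\varepsilon$, and define
$$W(\gamma)=\Big(\int x\,d\gamma\Big)^{\alpha}\Big(\int x^2\,d\gamma\Big)^{\varepsilon}.$$
The initial value of $W$ is $p^{s+\varepsilon}$, and its final value is $\hat p^{\,s}$. By Fatou's lemma, it suffices to show that $W(\gamma_j)$ is a supermartingale.

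For resampling steps, this follows from the concavity of $(u,v)\mapsto u^\alpha v^\varepsilon$. For exploration steps, we need $w=S^\alpha T^\varepsilon$ to be separately concave, where $S=\sum x_i$ and $T=\sum x_i^2$. Put $\rho=2x_1S/T$. In the open cube,
$$\frac{S^2\,\partial_1^2w}{w}=(\alpha+\varepsilon\rho)^2-\varepsilon\rho^2-\alpha+2\varepsilon\frac{S^2}T.$$
Maximize over $\rho$ and use $S^2\le nT$. The right-hand side is at most
$$\frac{\alpha^2}{1-\varepsilon}-\alpha+2n\varepsilon=2n\varepsilon-\frac{\alpha(1-s)}{1-\varepsilon}.$$
This is nonpositive, because $\alpha(1-s)\ge s(1-s)-\varepsilon=2n\varepsilon$. $\square$

*Proof of (ii).* Write $\kappa_i=\kappa(i)$. These numbers increase, and
$$\kappa_0=0,\qquad \kappa_i-\kappa_{i-1}-1=-\kappa_{i-1}/n.\tag{8}$$
Let $F(t)=\gamma((e^t,1])$ for $t<0$. With independent standard exponential variables $\mathcal E_i$, define $A_0=1$ and
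$$A_i(t)=\mathbb E\prod_{l=1}^iF\Big(t-\frac{\mathcal E_i}{\kappa_i}-\dots-\frac{\mathcal E_l}{\kappa_l}\Big),\qquad t\le0.\tag{9}$$
Conditioning on $\mathcal E_i$ gives $A_i'=\kappa_i(FA_{i-1}-A_i)$ almost everywhere.

Set $W(\gamma)=A_r(0)$. This is a continuous function of the positions. Its initial value is $p^{\kappa_r}$, and its final value is $\hat p^{\,r}$. The sequence $W(\gamma_j)$ is bounded, so it suffices to show that it is a submartingale.

*Resampling.* Each new value $F(t)$ is a nonnegative nondecreasing function of conditionally independent positions, and its conditional mean is the old value. Nondecreasing functions of independent real variables are positively correlated [12]. Hence the conditional expectation of each product in (9) is at least the old product.

*Exploration.* We show that $W$ is convex in the position $x=e^\tau$ of one replica. Write $F=F_0+c\,1_{\{t<\tau\}}$, where $c$ is the common weight. From now on, let $A_i$ be computed with $F_0+c$ in place of $F$. This function is nonincreasing and at most $nc$. In (9), bound the factor $l=1$ by $nc$, and replace each $\kappa_l$ by $\kappa_{l-1}$ in the other factors, which can only increase them. This gives
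$$A_i\le nc\,A_{i-1}.\tag{10}$$

Let $B_0,\dots,B_r$ solve the adjoint system on $(-\infty,0]$:
$$B_i'=\kappa_iB_i-\kappa_{i+1}F_0B_{i+1},\qquad B_i(0)=1_{\{i=r\}},\qquad B_{r+1}=0.$$
These functions are nonnegative. For $t<\tau$, the functions (9) built from $F$ coincide with the $A_i$. For $t>\tau$, they solve the forward system with coefficient $F_0$, so their scalar product with $(B_i)$ is constant. Therefore $W=\sum_iA_i(\tau)B_i(\tau)$, and
$$\frac{dW}{dx}=c\,D(\tau),\qquad D(\tau)=e^{-\tau}\sum_{i=1}^r\kappa_iA_{i-1}(\tau)B_i(\tau).$$
The function $D$ is locally Lipschitz. When we differentiate it, the terms containing $F_0$ cancel. By (8) and (10), almost everywhere,
$$e^\tau D'(\tau)=\sum_{i=2}^r\kappa_i\kappa_{i-1}B_i\Big(cA_{i-2}-\frac{A_{i-1}}n\Big)\ge0.$$
Thus $W$ is separately convex. $\square$

Finally, the convex comparison does not extend to all equal-weight schemes.

**Proposition 2.** *For $n=2$ and $p<2/3$, there is an equal-weight scheme such that*
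$$\mathbb E(\hat p-\tfrac34)_+<\mathbb E(\hat p^{\,*}_2-\tfrac34)_+.$$

*Proof.* Let the initial state be of one of two equally likely types, with committors $3p/2$ and $p/2$. The type never changes, and each type is killed at a constant rate.

If the two initial replicas have different types, resample as follows. With probability $3/5$, keep two copies of the better one, with total weight $5/6$. With probability $2/5$, keep two copies of the other one, with total weight $5/4$. Each replica has mean weight $1/2$, so this is a resampling step.

In all cases the two replicas now have the same type, and we continue with AMS$(2,1)$. Starting from committor $x$ and total weight $w\in[3/4,3/2]$, the mean of $(\hat p-3/4)_+$ is $x^2(w-3/4)$, since a single killing brings the weight to at most $3/4$. Hence
$$\mathbb E(\hat p-\tfrac34)_+=\frac1{16}\Big(\frac94+\frac14\Big)p^2+\frac12\Big(\frac35\cdot\frac1{12}\cdot\frac94+\frac25\cdot\frac12\cdot\frac14\Big)p^2=\frac{19}{80}\,p^2.$$
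On the other hand, $\mathbb E(\hat p^{\,*}_2-\frac34)_+=p^2/4$. $\square$

This example randomizes the total weight during resampling, which the tie rule of [4] does not do. We do not know whether that rule satisfies $\mathbb E\varphi(\hat p)\ge\mathbb E\varphi(\hat p^{\,*}_n)$ for every convex $\varphi$.
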